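# The Critical Smoothness for Sparse Nonnegative Tucker Decomposition and Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative Tucker decomposition (NTD) with sparse factors is a common model for nonnegative multiway data. We ask what its sign constraints cost when the data are samples of a nonnegative $\alpha$-Hölder function of $d\ge3$ variables. With a signed core, rank $r$ gives root mean square error $O(r^{-\alpha})$. We prove that sparse NTD attains $r^{-\alpha+o(1)}$ over the whole class if and only if
$$\alpha\le\alpha_d:=\frac52+\frac2{d-1}.$$
The upper bound uses factors built by hashing. The lower bound holds even when the factors are chosen with full knowledge of the data. As a consequence, the $\ell_0$-penalized NTD estimator completes noisy third-order tensors with the minimax exponent at every smoothness. For $d\ge4$, its oracle inequality gives the minimax exponent at all sample sizes exactly when $\alpha\le\alpha_d$.

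## 1 Introduction

Images, spectra and count tables are nonnegative arrays, and one often wants to describe them by parts that are added and never subtracted. NTD does this with a nonnegative core and one nonnegative factor matrix per mode [6], and sparse factors make the parts easier to interpret [13]. Zhang and Ng [20] proposed an $\ell_0$-penalized likelihood estimator for this model under noise and missing entries, extending the matrix method of Soni et al. [16]. They proved an oracle inequality in which a decomposition is charged for the size of its core and the nonzero entries of its factors. They then derived rates for tensors that have such a decomposition exactly. However, measured data rarely do, and the inequality is then only as good as the best sparse nonnegative approximation.

A standard nonparametric benchmark is a smooth function sampled at unknown positions. Gao et al. [5] showed that block models are rate-optimal for such matrices. Lee and Wang [9] showed that for tensors of order $d$ smoothness helps up to $\alpha=d(d-1)/2$, and they exploited it by piecewise polynomials. These are Tucker decompositions with sparse factors, but their cores are signed.

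Nonnegative coefficients are known to obstruct high-order approximation. Positive linear polynomial operators saturate at order two [7]. De Boor and Daniel [1] showed that splines with nonnegative B-spline coefficients may likewise converge only quadratically. However, these results concern a prescribed basis, whereas the factors of an NTD are free. To our knowledge, it has not been asked how far this freedom postpones saturation.

In this paper, we find the exact smoothness at which the constraints start to cost a power of the rank. Table 1 compares the result with earlier ones.

**Table 1.** Smoothness for which rank $r$ gives error $r^{-\alpha+o(1)}$.

| Method | Core | Smoothness |
|---|---|---|
| Block models [5] | nonnegative | $\alpha\le1$ |
| Splines with nonnegative coefficients [1] | nonnegative | $\alpha\le2$ (uniform norm) |
| Piecewise polynomials [9] | signed | all $\alpha$ |
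| Sparse NTD (this paper) | nonnegative | exactly $\alpha\le\frac52+\frac2{d-1}$ (mean square) |

We make three contributions.

(1) For $\alpha\le\alpha_d$ we construct NTDs that have boundedly many nonzero entries per row and come arbitrarily close to the unconstrained exponent.

(2) For $\alpha>\alpha_d$ we prove that no choice of sparse factors and of possibly unequal ranks does so.

(3) We determine for which $d$ and $\alpha$ the oracle inequality of [20] yields the minimax exponent for smooth tensor completion.

Section 2 collects notation and tools, and Section 3 describes the model. Sections 4 and 5 state the upper and lower bounds. Section 6 lists open problems. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

Tensors have order $d\ge3$ and size $n\times\cdots\times n$, and $\|\mathcal X\|_n=n^{-d/2}\|\mathcal X\|_F$. An NTD is a representation
$$\mathcal X=\mathcal C\times_1A_1\cdots\times_dA_d,\qquad \mathcal C\in\mathbb R_+^{r_1\times\cdots\times r_d},\quad A_i\in\mathbb R_+^{n\times r_i}.$$
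Let $\|A\|_0$ count the nonzero entries of $A$. Let $\mathrm{df}(\mathcal X)$ be the least value of $r_1\cdots r_d+\sum_i\|A_i\|_0$ over the NTDs of $\mathcal X$. The set $\mathfrak T(r,k)$ consists of the tensors having an NTD with $r_1\cdots r_d\le r^d$ and $\|A_i\|_0\le kn$ for all $i$.

Put $D=\lceil\alpha\rceil-1$. The class $\mathcal H_+^\alpha$ consists of the functions $f\ge0$ on $\mathbb R^d$ whose derivatives of order at most $D$ are bounded by $1$, and whose derivatives of order $D$ are $(\alpha-D)$-Hölder with constant $1$. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

### 2.2 Bernstein Coefficients

Let $P$ be a polynomial of degree at most three on a box. Rescale the box to $[0,1]^d$ and expand $P$ in products of the polynomials $\binom{D_0}{l}u^l(1-u)^{D_0-l}$. The coefficient with index $\mathbf l$ is $P(\mathbf l/D_0)+O(\|P\|_\infty/D_0)$, as one checks on monomials. Hence, given $C_0$, for all large $D_0$,
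$$0\le\sup P\le C_0\inf P\quad\Longrightarrow\quad\text{every coefficient is at least }\tfrac12\inf P.\tag{2.1}$$

### 2.3 Concentration Inequalities

Let $X_j$ be independent random vectors in mutually orthogonal subspaces of a Hilbert space, with $\|X_j\|\le\Delta$. Let $\Pi$ be an orthogonal projection of finite rank, and let $\mu$ be a median of $\|\Pi\sum X_j\|$. Talagrand's inequality ([17]; see [12] for the vector form) gives
$$\mathbb P\Big(\big\|\Pi\textstyle\sum X_j\big\|\ge\mu+z\Big)\le4e^{-z^2/(16\Delta^2)}.\tag{2.2}$$
Next let $X_j$ be independent positive semidefinite $k\times k$ matrices with $\|X_j\|\le R$ and $\|\sum\mathbb EX_j\|\le\mu$. The matrix Chernoff bound [18] gives
$$\mathbb P\Big(\big\|\textstyle\sum X_j\big\|\ge z\Big)\le k\,2^{-z/R}\qquad(z\ge2e\mu).\tag{2.3}$$

## 3 Sparse NTD and Completion for Smooth Tensors

The underlying tensor is
$$\mathcal X^*_{j_1\cdots j_d}=f(\xi_{1j_1},\dots,\xi_{dj_d}),\qquad f\in\mathcal H_+^\alpha,\quad\xi_{ij}\in[0,1).$$
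Both $f$ and the design $\xi$ are unknown. The design is *regular* if, in each mode, every half-open interval of length $1/n$ contains at most four points. The points may come in any order. The *grid* is the design $\xi_{ij}=(j-1)/n$.

Each entry belongs to the observed set $\Omega$ independently with probability $m/n^d$, where $n\le m\le n^d$. The observations $\mathcal Y_\Omega$ carry independent Gaussian noise of fixed variance $\sigma^2>0$. The estimator of [20] is
$$\mathcal X^\lambda\in\arg\min_{\Upsilon}\Big\{\frac{\|\mathcal Y_\Omega-\mathcal X_\Omega\|^2}{2\sigma^2}+\lambda\sum_i\|A_i\|_0\Big\}.$$
Here $\Upsilon$ is the set of NTDs of rank $(r,\dots,r)$ with $\|\mathcal X\|_\infty\le a$ in which all entries of $\mathcal C$ and of $A_i/a$ lie in $\{0,1/\tau,\dots,1\}$. The number $a\ge1$ is a constant. We take $r\le n$, $\tau=n^d$ and $\lambda=2(d+2)\log n$. Up to constants, the Gaussian case of [20, Theorem 4.1] reads
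$$\mathbb E\|\mathcal X^\lambda-\mathcal X^*\|_n^2\le C\min_{\Upsilon}\Big\{\|\mathcal X-\mathcal X^*\|_n^2+\frac{r^d+\sum_i\|A_i\|_0}{m}\log n\Big\}.\tag{3.1}$$
Appendix B includes a short proof. The benchmark for (3.1) is the rate
$$\mathcal R=m^{-2\alpha/(2\alpha+d)}+n/m.$$

## 4 Error Bounds

We begin with the approximation error.

**Theorem 4.1.** *Let $0<\alpha\le\alpha_d$ and $\eta>0$. There is $C=C(d,\alpha,\eta)$ with the following property. For every $f\in\mathcal H_+^\alpha$, every regular design and every $r\ge1$, there is an NTD $\mathcal X$ with all $r_i\le r$ and at most $C$ nonzero entries in each row of each factor such that*
$$\|\mathcal X-\mathcal X^*\|_n\le Cr^{-\alpha+\eta},\qquad\|\mathcal X\|_\infty\le C.$$
*If $d=3$ and $\alpha\le3$, the error bound holds entrywise and for every design.*

**Remark 4.1.** The following heuristic explains the value of $\alpha_d$. The difficulty lies near a hypersurface on which $f$ vanishes. A mesh of width $1/r$ leaves an error $r^{-2}$ on a layer of thickness $1/r$, which gives order $5/2$. Such a mesh spends only $r^{d-1}$ of the $r^d$ core entries on the hypersurface. Using all of them should resolve it to the scale $\delta$ with $\delta^{-(d-1)}=r^d$, and $\delta^2r^{-1/2}=r^{-\alpha_d}$.

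**Remark 4.2.** To use the whole core, we merge many short intervals into one column of a factor. This creates unwanted copies of each local term, and these must cancel exactly. Shitov [15] and Kwan et al. [8] also shared nonnegative terms between distant patches, in the setting of slack matrices. Our cancellation runs over many scales and all modes. It borrows the two-level hashing of Fredman et al. [4], and its bookkeeping resembles the simulation of resolution by Sherali–Adams proofs [2].

Theorem 4.1 and (3.1) give the following bound for completion.

**Theorem 4.2.** *Suppose that $d=3$ or $\alpha\le\alpha_d$, and let $\eta>0$. Take $r=\lceil\max\{m^{1/(2\alpha+d)},n^{1/d}\}\rceil$ and a sufficiently large constant $a$. Then, for every $f\in\mathcal H_+^\alpha$ and every regular design,*
$$\mathbb E\|\mathcal X^\lambda-\mathcal X^*\|_n^2\le C\Big(m^{-\frac{2\alpha}{2\alpha+d}+\eta}+\frac{n\log n}{m}\Big),$$
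*where $C$ depends only on $d,\alpha,\eta,\sigma,a$.*

For $d=3$ and $\alpha>3$ the risk is therefore $O(n\log n/m)$. This is the order obtained in [20] for tensors that have an exact NTD of bounded rank.

## 5 Lower Bounds

The range of $\alpha$ in Theorem 4.1 cannot be enlarged.

**Theorem 5.1.** *Let $\alpha>\alpha_d$. There is $\eta>0$ such that, for every sufficiently large $r$, some $f\in\mathcal H_+^\alpha$ has the following property. On the grid, for every power of two $n\ge r^{3/2}$,*
$$\inf_{\mathcal X\in\mathfrak T(r,r^\eta)}\|\mathcal X-\mathcal X^*\|_n\ge r^{-\alpha+(\alpha-\alpha_d)/20}.$$

Piecewise Bernstein polynomials give sparse nonnegative factors and error $O(r^{-\alpha})$ for every $\alpha$ when the core may be signed. The loss in Theorem 5.1 is thus caused by the sign constraint on the core.

The next result shows that both the exponent and the hypothesis of Theorem 4.2 are the best that (3.1) allows.

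**Theorem 5.2.** *(i) For large $n$, the minimax risk in $\|\cdot\|_n^2$ over $f\in\mathcal H_+^\alpha$ and regular designs is at least $c\mathcal R$.*

*(ii) Let $d\ge4$ and $\alpha>\alpha_d$. There is $\epsilon>0$ such that, for every large power of two $n$ and $m=\lfloor n^{\min\{d,\,1+2\alpha/d\}}\rfloor$, some $f\in\mathcal H_+^\alpha$ satisfies, on the grid,*
$$\inf_{\mathcal X\ge0}\Big\{\|\mathcal X-\mathcal X^*\|_n^2+\frac{\mathrm{df}(\mathcal X)}m\Big\}\ge n^\epsilon\,\mathcal R.$$

**Remark 5.1.** Part (ii) places no restriction on ranks or sparsity. It shows that no tuning makes the right side of (3.1) optimal, and that any rate-optimal estimate written as an NTD needs polynomially more parameters than a signed one. It is not by itself a lower bound on the risk of $\mathcal X^\lambda$.

## 6 Conclusions and Future Work

Sparse NTD matches the unconstrained approximation exponent on nonnegative Hölder classes exactly up to smoothness $\frac52+\frac2{d-1}$. This exceeds the statistically useful smoothness $d(d-1)/2$ when $d=3$ and falls short of it when $d\ge4$.

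We have not determined the exact rate above $\alpha_d$, the threshold for dense factors, or whether the factor $r^\eta$ in Theorem 4.1 can be removed. Our statistical bounds concern global minimizers, and computing these efficiently is a separate problem.

## Appendix A. Proof of Theorem 4.1

We first treat the endpoint
$$\alpha=2+\frac1p+\frac2{d-1},$$
where $p=2$, or $p=\infty$ and $d=3$. Put $\gamma=\min\{1,\alpha-2\}$. Then $\alpha\le7/2$ and $\gamma>1/2$, and $\gamma=1$ if $d=3$. Constants $c,C$ depend only on $d$ and $\alpha$.

The first lemma is a form of the Fefferman–Phong decomposition [3]; see [11] for Hölder spaces.

**Lemma A.1.** *Let $f\in\mathcal H_+^\alpha$ and let $h\le1$ be a power of two. On $[0,1)^d$ we have $f=\sum_Qf_Q1_Q$, where the $Q$ are dyadic cubes of sides $\ell\ge h$ that cover each point at most $d+1$ times. Each $f_Q$ is nonnegative and is within $Ch^\alpha$ of a cubic polynomial on every dyadic subcube of side $h$. Moreover, each $f_Q$ satisfies one of the following.*

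*(a) $\sup_Qf_Q\le C(\inf_Qf_Q+h^\alpha)$.*

*(b) After a permutation of the coordinates, $f_Q(x_1,y)\asymp\ell^{\alpha-2}(x_1-g(y))^2$, where $|\nabla g|\le C$ and $|\nabla g(y)-\nabla g(y')|\le C(|y-y'|/\ell)^\gamma$.*

**Proof.** Keep $\alpha$ fixed and use induction on the number of variables. With no variables, (a) holds. Put
$$\rho(x)=\max\Big\{f(x)^{1/\alpha},\ \max_i(\partial_i^2f(x))_+^{1/(\alpha-2)}\Big\}.$$
We claim that
$$\rho(x)\le\varrho\ \Longrightarrow\ z\mapsto\varrho^{-\alpha}f(x+\varrho z)\text{ has }C^\alpha\text{ norm at most }C\text{ on }[-1,1]^d.\tag{A.1}$$
Indeed, the Taylor polynomial of this function at $0$ has degree at most three and is at least $-C$ on $[-1,1]^d$. The same holds for its even part, whose constant term and pure second derivatives are at most $1$. So the Hessian is bounded below and has trace at most $d$, and is therefore bounded. The odd part is bounded in absolute value by the even part plus $C$. This proves (A.1).

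Subdivide $[0,1)^d$ dyadically. Stop at a cube $Q$ with centre $x_Q$ and side $\ell$ once $\rho(x_Q)\ge K\ell$ or $\ell=h$, where $K$ is a large constant. If $\rho(x_Q)<K\ell$, then $\ell=h$, and (A.1) gives (a) for $f_Q=f$.

Otherwise $Q$ is not the unit cube, and (A.1) applied to its parent gives $K\ell\le\rho(x_Q)\le CK\ell$. Rescale as in (A.1) with $\varrho=\rho(x_Q)$, so that $3Q\subset[-2/K,2/K]^d$. We choose in turn a small $c_1$, a much smaller $c_2$, and a large $K$. If $f(0)\ge c_2$, then (a) holds for $f_Q=f$.

If $f(0)<c_2$, we may assume $\partial_1^2f(0)=1$, so that $\partial_1^2f\ge1/2$ on $[-c_1,c_1]^d$. For $y$ in the base of $3Q$ we have $f(0,y)\le2c_2$. Since $f(\pm\sqrt{c_2},y)\ge0$, it follows that $|\partial_1f(0,y)|\le C\sqrt{c_2}<c_1/2$. Thus $\partial_1f(\cdot,y)$ has a unique zero $g(y)$ in $(-c_1,c_1)$, and $g$ is bounded in $C^{\alpha-1}$ by the implicit function theorem.

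The function $f_1(y)=f(g(y),y)\ge0$ is bounded in $C^\alpha$, because $\nabla f_1(y)=(\nabla_yf)(g(y),y)$. The difference $f_Q=f-f_1$ satisfies (b). Multiply $f_1$ by a cutoff that equals one on the base of $Q$, rescale that base to the unit cube, and apply the induction hypothesis with $h/\ell$ in place of $h$. Extend the resulting pieces constantly in $x_1$ and cut their domains into cubes. $\square$

**The factors.** Fix integers $N\ge s\ge1$ and $w$. Let $q$ be a power of two that is large in terms of these, and put $h=q^{-N}$. Constants $C_N$ may depend on $N$ but not on $q$. Write $x[l]$ for the $l$th base-$q$ digit of $x\in[0,1)$.

For each axis, each $0\le\beta\le N$ and each $q$-adic interval $J$ of length $q^{-\beta}$, choose independently a uniformly random injection $\iota_J$. It maps the $q$-adic subintervals of $J$ of length $h$ into $\mathbb Z_q^{N-\beta+s}$. If $x\in I\subset J$ with $|I|=h$, and $0\le\nu\le\min\{N,N-\beta+s\}$, define the *label*
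$$H^{\beta,\nu}(x)=\big(J,\ \iota_J(I)+(x[N+1],\dots,x[N+\nu],0,\dots,0)\big).$$
The columns of the factor for this axis are samples of all functions
$$1\{H^{\beta,\nu}(x)=v\}\cdot1\{x[l]=e_l\text{ for }l\in U\}\cdot B\big(q^{N+\nu'}x\bmod1\big).\tag{A.2}$$
Here $U\subset\{1,\dots,2N\}$, $|U|\le w$, $0\le\nu'\le N$, and $B$ is a Bernstein polynomial of a large fixed degree $D_0$. There are at most $C_Nq^{N+s+w}$ such functions, and at most $C_N$ of them are nonzero at any point.

Let $\mathfrak K$ be the cone generated by products of functions (A.2), one from each axis. Write $F\succeq G$ if $F-G\in\mathfrak K$. Sampling a member of $\mathfrak K$ gives an NTD.

A *block* is a product $\mathbf B$ of $q$-adic intervals of lengths $q^{-\beta_i}\ge h$. Put $M_i=N-\beta_i+s$. Suppose that $T\le N$ and that integers
$$0=\nu_{0,i}\le\dots\le\nu_{T,i}\le\min\{N,M_i\}$$
are given, with increments $0$ or $1$. A *$j$-cell* is a product of $q$-adic intervals of lengths $hq^{-\nu_{j,i}}$ inside $\mathbf B$. The label $H_j(x)=(H^{\beta_i,\nu_{j,i}}(x_i))_i$ is constant on $j$-cells, and $H_0$ distinguishes the $0$-cells. At most $d$ *new digits* locate a $j$-cell in its parent. Given these digits, $H_{j-1}$ and $H_j$ determine each other.

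The next lemma performs the cancellation.

**Lemma A.2.** *Let $Z_j$ be families of $j$-cells, with $Z_T=\emptyset$. Suppose that for $j\ge1$ the parents of members of $Z_j$ belong to $Z_{j-1}$, and that at most $\Lambda$ members of any $Z_j$ share a label. Let $a_0\ge\dots\ge a_T=0$, and let $P_{-1},\dots,P_T$ be functions on $\mathbf B$ with $P_T=0$. Suppose that $P_{j-1}$ and $P_j$ are cubic on every $j$-cell, with Bernstein coefficients as follows.*

*(i) On members of $Z_j$, those of $P_{j-1}-P_j$ are nonnegative and those of $P_j$ lie in $[-a_j,a_j]$.*

*(ii) On the other $j$-cells, those of $P_{j-1}$ are at least $Ka_j$.*

*If $w\ge2\Lambda+d$ and $K$ is large enough in terms of $N$ and $d$, then $P_{-1}1_{\mathbf B}\in\mathfrak K$.*

**Proof.** A *$j$-cylinder* is specified by a value of $H_j$ and by the values of some digits that are constant on $j$-cells. Its *width* is the number of these digits. If the width is at most $w$, its indicator belongs to $\mathfrak K$. So does the product of the indicator with any polynomial in the local coordinates of $j$-cells that has nonnegative Bernstein coefficients.

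We use one counting fact. Let $\mathcal B$ be a family of disjoint cylinders of width at most $w$, each obtained from a member of a family $\mathcal A$ by prescribing further digits. Then
$$\sum_{B\in\mathcal B}1_B\preceq4^{dN}\sum_{A\in\mathcal A}1_A.\tag{A.3}$$
Indeed, there are at most $4^{dN}$ sets of digit positions, and prescribing the digits in one such set in all possible ways partitions $A$.

Call a $j$-cylinder *free* if it contains no member of $Z_j$. Let $\Omega_j$ be the sum of the indicators of all free $j$-cylinders of width at most $\Lambda$, with one term for each specification. Every free cylinder arises from one of these by prescribing further digits. To see this, keep one digit of disagreement with each member of $Z_j$ that has the same label.

For each label $v$, choose a set $S_j(v)$ of at most $\Lambda$ digit positions that distinguishes the members of $Z_j$ with label $v$. For $R\in Z_j$, let $R^+$ be the cylinder that agrees with $R$ in its label and in these digits. The sets $R^+\supset R$ are pairwise disjoint.

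Call a $j$-cell $R$ *active* if $j=0$ or its parent $Q$ lies in $Z_{j-1}$. In the first case put $R^-=R$. In the second, let $R^-$ be the part of $Q^+$ on which the new digits agree with those of $R$. The sets $R^-\supset R$ are pairwise disjoint $j$-cylinders of width at most $\Lambda+d$. Let $\Theta_j$ be the sum of $1_{R^-}$ over the active cells $R\notin Z_j$.

We claim that, with $\Omega_{-1}=0$,
$$\Omega_j\preceq C_N(\Omega_{j-1}+\Theta_j).\tag{A.4}$$
For $j=0$, a nonempty free cylinder is a single cell outside $Z_0$, and the claim follows. For $j\ge1$, consider the terms of $\Omega_j$ with a given set of digit positions. They are disjoint. Split each according to the new digits, which fixes a value $v$ of $H_{j-1}$, and then according to the digits in $S_{j-1}(v)$.

Each part $B$ has width at most $2\Lambda+d$. Let $B'$ be the $(j-1)$-cylinder with label $v$ obtained from $B$ by forgetting the new digits. If $B'$ is free, then $B$ arises from a term of $\Omega_{j-1}$ by prescribing further digits. Otherwise $B'$ contains some $Q\in Z_{j-1}$. Then $B$ contains a child $R$ of $Q$ and arises from $R^-$ by prescribing further digits. Since $B$ is free, $R\notin Z_j$. Now (A.3) proves (A.4).

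For a $j$-cell $R$, let $P^R$ be the periodic extension of $P|_R$ to all $j$-cells. Set
$$\Psi_{-1}=P_{-1}1_{\mathbf B},\qquad\Psi_j=\sum_{R\in Z_j}P_j^R1_{R^+}.$$
Then $\Psi_T=0$, and $\Psi_{j-1}$ is the sum of $P_{j-1}^R1_{R^-}$ over the active $j$-cells. Hence
$$\Psi_{j-1}-\Psi_j=\sum_{\text{active }R\notin Z_j}P_{j-1}^R1_{R^-}+\sum_{R\in Z_j}(P_{j-1}-P_j)^R1_{R^-}+\sum_{R\in Z_j}P_j^R(1_{R^-}-1_{R^+}).$$
The first sum is $\succeq Ka_j\Theta_j$, and the second is $\succeq0$.

For $R\in Z_j$, both $R^-$ and $R^+$ contain $R$ and no other member of $Z_j$. So $R^-\setminus R^+$ and $R^+\setminus R^-$ are disjoint unions of free cylinders of width at most $2\Lambda+d$. By (i) and (A.3), the third sum is $\succeq-C_Na_j\Omega_j$. Summing over $j$ and iterating (A.4), we obtain
$$\Psi_{-1}\succeq\sum_ja_j\Big(K\Theta_j-C_N\sum_{j'\le j}\Theta_{j'}\Big).$$
Since the $a_j$ are nonincreasing, the right side lies in $\mathfrak K$ once $K\ge(N+1)C_N$. $\square$

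**Lemma A.3.** *Let $Z$ be a fixed family of $j$-cells and put $S_0=\{i:\nu_{j,i}\ge1\}$. Suppose that, for every nonempty $S\subset S_0$, fixing the sides outside $S$ leaves at most $\mu\prod_{i\in S}q^{M_i}$ members of $Z$. Then, for every integer $L\ge1$, a given label is shared by more than $L^d$ members of $Z$ with probability at most $((2L)^d\mu)^L$.*

**Proof.** Condition on the injections for the axes outside $S_0$. The label then fixes the sides on those axes.

On an axis $i\in S_0$, any $k$ distinct sides all have a given label with probability at most $(2q^{-M_i})^k$. Indeed, the event is impossible if two of them lie in the same interval of length $h$. Otherwise it prescribes $k$ values of a random injection whose range is at least twice as large as its domain.

If more than $L^d$ members have the label, we can list $L$ of them so that each has a side on an axis of $S_0$ that has not occurred earlier. At each step there are at most $L^d$ choices of the set $S$ of axes with new sides and of the repeated sides. There are then at most $\mu\prod_Sq^{M_i}$ choices of the cell, and the probability bound gains a factor $\prod_S2q^{-M_i}$. So the expected number of such lists is at most $((2L)^d\mu)^L$. $\square$

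We can now prove Theorem 4.1. Assume $\eta\le1/2$ and set
$$L=\lceil4d/\eta\rceil,\qquad\Lambda=L^d,\qquad w=2\Lambda+d,\qquad s=\lceil\eta N\rceil+5,$$
with $N$ so large that $s+w+1\le2\eta N$. Apply Lemma A.1. For a piece of type (a), use on each cube of side $h$ the approximating cubic plus $Ch^\alpha$. By (2.1), this function belongs to $\mathfrak K$. Now consider a piece of type (b).

*Step 1: the approximant.* Put $b=\ell/h$, and let $T$ be the largest integer with $q^{(d-1)T}\le b$. Write
$$t=x_1-g(y),\qquad\Delta_j=hq^{-j},\qquad\varepsilon=\ell^{\alpha-2}\Delta_T^2.$$
The value of $\alpha$ gives $h^\alpha b^{1/p}\le\varepsilon\le q^2h^\alpha b^{1/p}$.

On each cube of side $h$, let $P$ be the approximating cubic plus $C\varepsilon$ if the cube meets $\{|t|\le h\}$, and plus $Ch^\alpha$ otherwise. For a suitable $C$,
$$P\asymp\ell^{\alpha-2}(t^2+\Delta_T^2)\quad\text{on }Q.\tag{A.5}$$
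Cubes of the first kind fill at most a fraction $C/b$ of $Q$. Hence $|P-f_Q|$ has a majorant that is constant on cubes of side $h$ and has $L^p(Q)$ norm at most $Cq^2h^\alpha|Q|^{1/p}$. Also $|P-f_Q|\le Cq^2h^{\alpha-1/2}$. It remains to show that $P1_Q\in\mathfrak K$.

*Step 2: the blocks.* Choose $C_1\ge\max\{1,\sup|\nabla g|\}$ so that each $\partial_ig$ oscillates by at most $\omega(Y)=C_1(\ell'/\ell)^\gamma$ on any cube $Y$ of side $\ell'$. Put $\theta_i(Y)=\sup_Y|\partial_ig|$ for $2\le i\le d$. Subdivide the base of $Q$ dyadically, stopping at $Y$ once
$$\omega(Y)\le\max\big\{\tfrac12\min_i\theta_i(Y),\ C_1q^{-T}\big\}.$$
This happens at the latest when $\ell'=h$, because $b^{-\gamma}\le q^{-T}$.

For a stopped cube $Y$ and $i\ge2$, let $T_i\ge0$ be the least integer with $\theta_i(Y)\le2C_1q^{T_i-T}$. Then $T_i\le T$. Put $T_1=T$ and $T_*=\min_{i\ge2}T_i$. If $i\ge2$ and $T_i\ge1$, then $\omega(Y)\le\theta_i(Y)/2$, and so
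$$|\partial_ig|\ge C_1q^{T_i-1-T}\quad\text{on }Y.\tag{A.6}$$
Either $Y$ is the whole base or its parent did not stop. In both cases $2\ell'/\ell\ge q^{-(T-T_*+1)/\gamma}$.

Cut the part of $Q$ above $Y$ into blocks. Their first side is the largest power of $1/q$ not exceeding $\ell$, and their other sides are the largest such power not exceeding $\ell'$. We use $b\ge q^{(d-1)T}$, together with $\gamma=1$ for $d=3$ and $\gamma>1/2$ for $d\ge4$, to get
$$N-\beta_1\ge(d-1)T,\qquad N-\beta_i\ge\max\{T,\ (d-3)T+T_*\}-3\quad(i\ge2).\tag{A.7}$$
Set $\nu_{j,i}=(j-T+T_i)_+$. By (A.7), these numbers are at most $\min\{N,M_i\}$. The function $t$ oscillates by at most $C\Delta_j$ on every $j$-cell.

*Step 3: the labels.* For $j<T$, let $Z_j$ consist of the $j$-cells that meet $\{|t|\le\sqrt q\,\Delta_j\}$. For $j\ge1$, their parents lie in $Z_{j-1}$. If $\nu_{j,i}\ge1$, then $t$ is monotone along axis $i$ and changes by at least $\Delta_j/q$ across each cell. This is clear for $i=1$ and follows from (A.6) otherwise. So a row of cells in direction $i$ contains at most $Cq^{3/2}\le q^2$ members of $Z_j$.

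For $i\in S\subset S_0$, fixing the sides outside $S$ therefore leaves at most $q^2\prod_{l\in S\setminus\{i\}}q^{N-\beta_l+T_l}$ members. If $1\in S$, take $i=1$. Otherwise take $i\in S$ with $T_i$ largest, so that $\sum_{l\in S\setminus\{i\}}T_l\le(d-3)T+T_*$. In both cases (A.7) shows that Lemma A.3 applies with $\mu=q^{5-s}\le q^{-\eta N}$.

A given label is thus shared by more than $\Lambda$ members with probability at most $C_Nq^{-4dN}$. Over all pieces there are at most $C_Nq^{3dN}$ triples consisting of a block, a level and a label. For large $q$ we can fix injections for which none of these events occurs.

*Step 4: membership in the cone.* Divide $P$ by $\ell^{\alpha-2}$, and let $c_0$ be the lower constant in (A.5). Put $P_{-1}=P$ and $P_T=0$. For $0\le j<T$, put $P_j=P$ on the $j$-cells that meet $\{|t|\le\Delta_j\}$, and $P_j=c_0\Delta_j^2/2$ on the others. The Bernstein coefficients of $P_j$ are bounded by $a_j=C\Delta_j^2$.

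On a cell of the first kind, $P_{j-1}-P_j=0$. On any other cell, $\sup t^2\le C\inf t^2$, and $P_{j-1}-P_j$ is either a positive constant or comparable to $t^2$. So (2.1) gives condition (i) of Lemma A.2.

On a cell outside $Z_j$ with $j<T$, the function $P_{j-1}$ is either the constant $c_0q^2\Delta_j^2/2$ or comparable to $t^2\ge q\Delta_j^2$. So (ii) holds with $K=cq$. For $j=T$, (A.5) and (2.1) give (ii) with $a_T=0$. Lemma A.2 now applies to every block when $q$ is large, and $P1_Q\in\mathfrak K$.

*Step 5: conclusion.* Summing the pieces gives $\hat f\in\mathfrak K$. Since they have bounded overlap, $|\hat f-f|$ has a majorant that is constant on cubes of side $h$ and has $L^p$ norm at most $Cq^{2-\alpha N}\le Cq^{-(\alpha-\eta)N}$. Each factor has at most $q^{(1+2\eta)N}$ columns.

Take the largest power of two $q$ with $q^{(1+2\eta)N}\le r$; bounded values of $r$ are covered by the zero tensor. After renaming $\eta$, the majorant has $L^p$ norm $O(r^{-\alpha+\eta})$, and the uniform error is $O(r^{-\alpha+1/2+\eta})$.

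If $n\le r$, identity factors represent $\mathcal X^*$ exactly. Otherwise $h\ge1/n$, and a regular design has at most $8nh$ points in an interval of length $h$. The $L^2$ bound therefore passes to $\|\cdot\|_n$. The $L^\infty$ bound passes to every design.

Finally, let $\alpha$ be smaller than the endpoint, which we now call $\alpha^*$. For $\alpha\le2$, use piecewise multilinear interpolation. For $\alpha>2$, convolve $f$ at scale $1/r$ with a smooth compactly supported kernel that reproduces cubics, and add $Cr^{-\alpha}$. The result is nonnegative, is within $Cr^{-\alpha}$ of $f$, and lies in $Cr^{\alpha^*-\alpha}\mathcal H_+^{\alpha^*}$. Apply the endpoint case to it. $\square$

## Appendix B. Proof of Theorem 4.2

We first verify (3.1) by the argument of [10]. For a decomposition in $\Upsilon$, put
$$\mathrm{pen}=r^d\log(\tau+1)+d+\frac\lambda2\sum_i\|A_i\|_0.$$
Then $\sum_\Upsilon e^{-\mathrm{pen}}\le e^{-d}(1+\tau e^{-\lambda/2})^{dnr}\le1$. Let $W(\mathcal X)$ be the likelihood ratio of $\mathcal X$ to $\mathcal X^*$, and put $\pi=m/n^d$. Since all entries are bounded,
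$$\mathcal A(\mathcal X):=\mathbb E\,W(\mathcal X)^{1/2}=\prod_{\mathbf j}\Big(1-\pi+\pi e^{-(\mathcal X_{\mathbf j}-\mathcal X^*_{\mathbf j})^2/(8\sigma^2)}\Big)\le e^{-cm\|\mathcal X-\mathcal X^*\|_n^2}.$$
The expectation of $W^{1/2}e^{-\mathrm{pen}}/\mathcal A$ at $\mathcal X^\lambda$ is at most $\sum_\Upsilon e^{-\mathrm{pen}}\le1$. Moreover, $\mathcal X^\lambda$ maximizes $W^{1/2}e^{-\mathrm{pen}}$. Jensen's inequality thus gives, for every member $\mathcal X$ of $\Upsilon$,
$$cm\,\mathbb E\|\mathcal X^\lambda-\mathcal X^*\|_n^2\le\frac{m\|\mathcal X-\mathcal X^*\|_n^2}{4\sigma^2}+\mathrm{pen}(\mathcal X).$$
This is (3.1).

Take the NTD of Theorem 4.1, padded with zeros to rank $(r,\dots,r)$, and let $a\ge1$ bound its entries. Scale the nonzero columns of the factors to have maximum $a$, and set to zero the core entries attached to zero columns. Because no terms cancel, the core entries are now at most $1$. Round all core and factor entries down to their grids. This gives a member of $\Upsilon$, creates no new nonzero entries, and changes each tensor entry by $O(1/\tau)$.

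For $\alpha\le\alpha_d$, inequality (3.1) now bounds the risk by
$$C\Big(r^{-2\alpha+2\eta'}+\frac{(r^d+n)\log n}{m}\Big),$$
where $\eta'>0$ may be chosen as small as we like. This is the claim. If $d=3$ and $\alpha>7/2$, use $\mathcal H_+^\alpha\subset C\mathcal H_+^{7/2}$. The squared approximation error is then $O(r^{-6})$, and $r^{-6}\le n^{-2}\le n/m$. $\square$

## Appendix C. Proof of Theorem 5.1

We test a decomposition against a signed function supported near the zeros of $f$, as in the hyperplane separation method (see [14]). The test function oscillates, so the classical smoothing property of the Radon transform makes it almost orthogonal to every subspace of small dimension.

Let $n_0$ be the largest power of two not exceeding $r^{3/2}$. Let $\ell$ be the power of two for which $b=r\ell\in[r^{1/10},2r^{1/10})$. Set
$$M=\frac1{2\ell},\qquad K=r^{2d\eta},\qquad\delta=b^{-d/(d-1)}K^{-6},\qquad\varepsilon^2=\delta^4b^{-1}K^{-d-6},$$
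where $\eta$ is so small that $K^{10d}\le r^{1/100}$.

*Step 1: a random function.* Let $\mathbf I$ be the union of the $M$ intervals $[2\nu\ell,(2\nu+1)\ell)$, $0\le\nu<M$. We give $\mathbf I$ and $\mathbf I^d$ the uniform probability measures. On each of the $M^d$ cubes $Q$ of $\mathbf I^d$, use local coordinates $u\in[0,1)^d$ and put
$$t=\langle\omega_Q,u\rangle-c_Q.$$
Here the $\omega_Q\in\{1\}\times[1,2]^{d-1}$ and $c_Q\in[-1,2d]$ are independent and uniform.

Fix a smooth $\varphi\ge0$ that equals one on $[0,1]^d$ and is supported in $(-\frac12,\frac32)^d$. For a small constant $c_0$,
$$f=c_0\ell^\alpha\sum_Q\varphi(u)(\langle\omega_Q,u\rangle-c_Q)^2\in\mathcal H_+^\alpha.$$
Inside $\mathbf I^d$ define the layers
$$\Sigma=\{0\le t\le2\delta\},\qquad\Sigma_0=\{0\le t\le\delta/K\},\qquad\Sigma_1=\{\delta\le t\le2\delta\}.$$
Within each cube, $\Sigma$ occupies at most a fraction $2\delta$ of every axis-parallel line.

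*Step 2: finitely many factors.* Suppose that $\mathcal X\in\mathfrak T(r,r^\eta)$ satisfies
$$\|\mathcal X-\mathcal X^*\|_n\le c_0\ell^\alpha\varepsilon.\tag{C.1}$$
Restrict each mode to a residue class of indices modulo $n/n_0$. By Markov's inequality, some choice increases the mean square error and the average row sparsities by a factor of at most $d+2$.

Regard the remaining entries as step functions on cells of side $1/n_0$, restrict them to $\mathbf I^d$, and divide by $c_0\ell^\alpha$. Then $\mathcal X^*$ becomes $t_0^2$, where $|t_0-t|\le C/(n_0\ell)\le\delta/K$. On every axis-parallel line, $t_0^2$ lies in a fixed space $V_0$ of dimension $3M$. This space consists of the step functions that are quadratic in the cell index on each interval of $\mathbf I$. The tensor $\mathcal X$ becomes
$$\hat f=\sum_{\mathbf a}\mathcal C_{\mathbf a}\prod_l\phi_{l,a_l}(x_l).$$

Scale the nonzero functions $\phi_{l,a}$ to have maximum one, and discard terms that vanish. Then $\mathcal C_{\mathbf a}\le\sup\hat f\le r^C$. Rounding the values of the $\phi_{l,a}$ down to multiples of $r^{-C'}$, for a large $C'$, changes $\hat f$ by at most $\varepsilon$. After rounding, $E=\hat f-t_0^2$ satisfies $\|E\|_2\le C\varepsilon$. The factors belong to a family $\mathfrak A$ that does not depend on $f$ or $n$, and
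$$\log|\mathfrak A|\le Cr^\eta n_0\log r\le r^{1.6}.$$

To each member of $\mathfrak A$ we attach the following objects.

- Choose an axis $i$ with $r_i\le r$. Let $V$ be the span of $V_0$ and the $\phi_{i,a}$, so that $\dim V\le2r$. Let $\kappa$ be the sum of the squares of an orthonormal basis of $V$.
- Let $G_l\subset\mathbf I$ be the set on which at most $r^{2\eta}$ of the $\phi_{l,a}$ are nonzero. For $l=i$, require also that $\kappa\le r^{1+\eta}$. Put $G=\prod_lG_l$.
- A *level box* is a set $\prod_l\{x_l\in G_l:2^{-s_l-1}<\phi_{l,a_l}(x_l)\le2^{-s_l}\}$ with integers $s_l\ge0$. Let $\Pi$ be the orthogonal projection onto the span of the indicators of the level boxes. Its rank is at most $C(r\log r)^d$.

At a point of $G$, at most $K$ terms of $\hat f$ are nonzero. Each $G_l$ misses measure at most $Cr^{-\eta}$. Integrating along another axis gives $|\Sigma\setminus G|\le C\delta r^{-\eta}$.

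*Step 3: three estimates.* Let $\psi=1_{[\delta,2\delta]}-\psi_01_{[0,\delta/K]}$, where the polynomial $\psi_0$ of degree less than $d$ is chosen so that $\int z^l\psi(z)\,dz=0$ for $0\le l<d$. Rescaling $[0,\delta/K]$ to $[0,1]$ shows that $\|\psi\|_\infty\le CK^d$. Consequently
$$|\hat\psi(\zeta)|^2\le CK^{2d}\delta^2\min\{1,|\delta\zeta|^{2d}\}\le CK^{2d}\delta^{d+1}|\zeta|^{d-1}.\tag{C.2}$$
Put $\chi=\psi(t)$. We show that, with positive probability, the following hold for all members of $\mathfrak A$ at once.

(E1) $|\Sigma_1|\ge c\delta$.

(E2) $\|\Pi\chi\|_2\le3\delta K^{-2}$.

(E3) On all but a fraction $K^{-d-2}$ of the lines in direction $i$,
$$\int_{G_i}1_\Sigma\,v^2\le b\delta r^{2\eta}\|v\|_2^2\quad\text{for every }v\in V.$$

The fractions of the cubes occupied by $\Sigma_1$ are independent, lie in $[0,\delta]$, and have mean $\delta/(2d+1)$. So (E1) has probability $1-o(1)$.

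For (E2), let $F\in L^2([0,1)^d)$. Apply Plancherel's theorem in $c_Q$. The map $(\zeta,\omega)\mapsto\zeta\omega$ has Jacobian $|\zeta|^{d-1}$, so (C.2) gives
$$\mathbb E\Big(\int F\,\psi(t)\,du\Big)^2\le C\iint|\hat\psi(\zeta)|^2|\hat F(\zeta\omega)|^2\,d\zeta\,d\omega\le CK^{2d}\delta^{d+1}\|F\|_2^2.$$
The functions $\chi1_Q$ are independent, and they have mean zero because $\int\psi=0$. Hence
$$\mathbb E\langle F,\chi\rangle^2\le CK^{2d}\delta^{d+1}M^{-d}\|F\|_2^2\qquad\text{for }F\in L^2(\mathbf I^d).$$
Summing over an orthonormal basis of the range of $\Pi$ yields
$$\mathbb E\|\Pi\chi\|_2^2\le K^{2d+1}\delta^{d+1}b^d=\delta^2K^{7-4d}\le\delta^2K^{-4}.$$
Any median of $\|\Pi\chi\|_2$ is thus at most $2\delta K^{-2}$. Also $\|\chi1_Q\|_2^2\le CK^{2d}\delta M^{-d}$. By (2.2), (E2) fails with probability at most $4\exp(-c\delta M^dK^{-2d-4})\le\exp(-r^2)$.

For (E3), fix a line. The quadratic form on the left is a sum of $M$ independent positive semidefinite forms on $V$, one for each cube. Each has trace at most $r^{1+\eta}\cdot2\delta/M=4b\delta r^\eta$, and the mean of their sum has norm at most $\delta$. By (2.3), the line is exceptional with probability at most $2r\,2^{-r^\eta/4}$.

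The $M^{d-1}$ rows of cubes in direction $i$ are independent. Apply Hoeffding's inequality to their fractions of exceptional lines. It shows that (E3) fails with probability at most $\exp(-cK^{-2d-4}M^{d-1})\le\exp(-r^{1.7})$.

A union bound over $\mathfrak A$ now lets us fix $f$ for which (E1)–(E3) all hold.

*Step 4: the contradiction.* Let $F$ be the sum of the indicators of the level boxes with
$$\mathcal C_{\mathbf a}2^{-s_1-\dots-s_d}\ge\frac{\delta^2}{4K}.$$
Then $\Pi F=F$, $0\le F\le K$, and $F=0$ outside $G$. On $G$,
$$\hat f\ge\delta^2/4\ \Longrightarrow\ F\ge1,\qquad\quad\hat f\le2^{-d-2}\delta^2/K\ \Longrightarrow\ F=0.$$
Let $\Xi$ be the set of points of $\Sigma\cap G$ that lie on an exceptional line or satisfy $|E|\ge2^{-d-3}\delta^2/K$. The restriction of $E$ to any line in direction $i$ belongs to $V$. So (E3) gives
$$|\Xi|\le2\delta K^{-d-2}+CK^2\delta^{-4}\cdot b\delta r^{2\eta}\varepsilon^2\le C\delta K^{-d-2}.$$

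On $(\Sigma_1\cap G)\setminus\Xi$ we have $t_0^2\ge\delta^2/2$, and so $F\ge1$. On $\Sigma_0\setminus\Xi$ we have $t_0^2\le4\delta^2/K^2$, and so $F=0$. Therefore
$$\langle F,\chi\rangle\ge c\delta-C\delta r^{-\eta}-CK^{d+1}|\Xi|\ge c\delta/2.$$
On the other hand, (E2) gives $\langle F,\chi\rangle\le\|F\|_2\|\Pi\chi\|_2\le3\delta/K$. This is a contradiction for large $r$.

Thus (C.1) is impossible, and the error exceeds
$$c_0\ell^\alpha\varepsilon=c_0\,r^{-\alpha}\,b^{\alpha-\alpha_d}\,K^{-15-d/2}.$$
Since $b\ge r^{1/10}$, the theorem follows when $\eta$ is small enough. $\square$

## Appendix D. Proof of Theorem 5.2

For large $\alpha$ we need a bound that does not deteriorate with $\alpha$. A simpler version of the preceding argument provides it.

**Lemma D.1.** *Let $d\ge4$, and let $\mathcal X^*$ sample $(x_1+x_2x_3-x_4)^2$ on the grid. If $r,k\ge1$ and $\rho=r^{d/2}k^2\le cn$, then $\|\mathcal X-\mathcal X^*\|_n^2\ge c\rho^{-5}$ for every $\mathcal X\in\mathfrak T(r,k)$.*

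**Proof.** Fix the last $d-4$ indices at a slice whose error is at most the average. Put $t=x_1+x_2x_3-x_4$ and $\delta=c_1/\rho$, with $c_1$ small. Regard the two slices as step functions $\hat f$ and $t_0^2$ on $[0,1)^4$. The assumption on $n$ gives $|t_0-t|\le\delta/10$. Suppose that $\|\hat f-t_0^2\|_2^2\le\delta^5/100$.

Let $\psi=1_{[3\delta,4\delta]}-1_{[0,\delta]}$, and view $\psi(t)$ as a kernel between $(x_1,x_2)$ and $(x_3,x_4)$. A Fourier transform in $x_1$ and $x_4$ bounds its operator norm by
$$\sup_\zeta|\hat\psi(\zeta)|\sqrt{2\pi/|\zeta|}\le C\delta^{3/2}.$$

One of $r_1r_2$ and $r_3r_4$ is at most $r^{d/2}$. Write $\hat f=\sum_lu_lv_l$, where the $u_l$ are the products of columns in that pair of modes and the $v_l\ge0$ depend on the other pair. Since $\sum_l|\operatorname{supp}u_l|\le k^2$, we have $\sum_l|\operatorname{supp}u_l|^{1/2}\le\sqrt\rho$. With $a=50\delta^2$, put
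$$F=\sum_l\sum_{s\in\mathbb Z}u_l1\{2^{s-1}<u_l\le2^s\}\cdot v_l1\{2^sv_l\le a\}.$$
Then $0\le F\le\hat f$, with equality wherever $\hat f\le a/2$. Also $\sum_s4^sv_l^21\{2^sv_l\le a\}\le\frac43a^2$. The Cauchy–Schwarz inequality in $s$ therefore gives
$$\langle F,\psi(t)\rangle\le C\delta^{3/2}a\sqrt\rho\le C\sqrt{c_1}\,\delta^3.$$

The density of $t$ on $[0,4\delta]$ is $3/4+O(\delta)$, so both layers have measure in $[\delta/2,\delta]$. On $\{3\delta\le t\le4\delta\}$, outside a set of measure $\delta/100$, we have $7\delta^2\le\hat f\le18\delta^2$ and hence $F=\hat f$. The integral of $F$ over this layer is at least $3.4\delta^3$. Over $\{0\le t\le\delta\}$ it is at most $2\delta^3+\sqrt\delta\,\|\hat f-t_0^2\|_2\le2.1\delta^3$. Thus $\langle F,\psi(t)\rangle\ge\delta^3$, which is impossible for small $c_1$. $\square$

For part (i), we apply Assouad's lemma [19, Theorem 2.12] to two families indexed by binary vectors. In each family, different bits affect disjoint sets of entries. The Kullback–Leibler divergence between the models for $\mathcal X$ and $\mathcal X'$ is $m\|\mathcal X-\mathcal X'\|_n^2/(2\sigma^2)$. If flipping one bit changes the tensor by a small constant multiple of $1/m$ in $\|\cdot\|_n^2$, the lemma bounds the minimax risk below by $c/m$ times the number of bits.

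For the first family, use the grid and put $k=\lceil m^{1/(2\alpha+d)}\rceil=o(n)$. In each of the $k^d$ cubes of side $1/k$, include or omit a smooth nonnegative bump of height $ck^{-\alpha}$. This gives the bound $ck^d/m$.

For the second, fix $f\in\mathcal H_+^\alpha$ equal to $c(1+x_1)$ on the unit cube. Take
$$\xi_{1j}=\frac{j-1}{2n}+\frac{v_j}2\sqrt{n/m},\qquad v\in\{0,1\}^n,$$
with the grid in the other modes. These designs are regular and give the bound $cn/m$.

For part (ii), the choice of $m$ gives $\mathcal R\le2n/m$. It suffices to find $f$ for which $\mathrm{df}(\mathcal X)\le n^{1+2\epsilon}$ forces $\|\mathcal X-\mathcal X^*\|_n^2\ge n^{1+2\epsilon}/m$. Any such $\mathcal X$ lies in $\mathfrak T(r,n^{2\epsilon})$ with $r=n^{(1+2\epsilon)/d}$.

Suppose first that $1+2\alpha/d\le d$. For small $\epsilon$ we have $n^{2\epsilon}\le r^\eta$ and $r^{3/2}\le n$. Theorem 5.1 then gives a squared error of at least
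$$r^{-2\alpha+(\alpha-\alpha_d)/10}\ge n^{-2\alpha/d+3\epsilon}\ge n^{1+2\epsilon}/m.$$

Otherwise $m=n^d$. A constant multiple of the polynomial in Lemma D.1, multiplied by a cutoff, belongs to $\mathcal H_+^\alpha$. Here $\rho=n^{1/2+5\epsilon}$, so for $\epsilon<1/54$ the squared error is at least
$$cn^{-5/2-25\epsilon}\ge n^{-3+2\epsilon}\ge n^{1+2\epsilon}/m.\qquad\square$$

## References

[1] C. de Boor and J. W. Daniel. Splines with nonnegative B-spline coefficients. *Math. Comp.*, 28, 1974.

[2] S. Dantchev, B. Martin, and M. Rhodes. Tight rank lower bounds for the Sherali–Adams proof system. *Theoret. Comput. Sci.*, 410, 2009.

[3] C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA*, 75, 1978.

[4] M. L. Fredman, J. Komlós, and E. Szemerédi. Storing a sparse table with $O(1)$ worst case access time. *J. ACM*, 31, 1984.

[5] C. Gao, Y. Lu, and H. H. Zhou. Rate-optimal graphon estimation. *Ann. Statist.*, 43, 2015.

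[6] Y.-D. Kim and S. Choi. Nonnegative Tucker decomposition. In *Proc. IEEE CVPR*, 2007.

[7] P. P. Korovkin. *Linear Operators and Approximation Theory*. Hindustan Publishing, 1960.

[8] M. Kwan, L. Sauermann, and Y. Zhao. Extension complexity of low-dimensional polytopes. arXiv:2006.08836.

[9] C. Lee and M. Wang. Statistical and computational efficiency for smooth tensor estimation with unknown permutations. arXiv:2111.04681.

[10] J. Q. Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.

[11] S. F. MacDonald. Sum of squares decompositions in Hölder spaces. arXiv:2309.07275.

[12] M. W. Meckes. Concentration of norms and eigenvalues of random matrices. *J. Funct. Anal.*, 211, 2004.

[13] M. Mørup, L. K. Hansen, and S. M. Arnfred. Algorithms for sparse nonnegative Tucker decompositions. *Neural Comput.*, 20, 2008.

[14] T. Rothvoss. The matching polytope has exponential extension complexity. *J. ACM*, 64, 2017.

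[15] Y. Shitov. Sublinear extensions of polygons. arXiv:1412.0728.

[16] A. Soni, S. Jain, J. Haupt, and S. Gonella. Noisy matrix completion under sparse factor models. *IEEE Trans. Inform. Theory*, 62, 2016.

[17] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 81, 1995.

[18] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] X. Zhang and M. K. Ng. Noisy nonnegative Tucker decomposition with sparse factors and missing data. arXiv:2208.08287.
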